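# Retaining Influence Under a Budget Cut

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Marketing budgets are often cut after a campaign has been planned. When customers respond only to repeated exposure, a small cut can leave all of them just short of responding. We ask how much of the optimal influence can be retained by reallocating what remains. We work in the target-side model of Alon, Gamzu and Tennenholtz, with no capacities, with customers who respond only to the first $D$ units of budget they see, and with a budget that is large compared with $D$.

As $D\to\infty$ with $\epsilon D\to\infty$, the worst-case fraction of the optimum that survives the loss of an $\epsilon$ fraction of the budget is
$$(1+o(1))\cdot\min\left\{\frac12,\ \frac{\ln(1/\epsilon)}{\ln D}\right\}.$$
In particular, doubling a large budget multiplies the optimum by at most $(1+o(1))\log_2 D$, and this is tight. The fraction is attained by a randomized rule that knows neither the graph nor the customers. The same expression governs computation. Fix $D$ and $\epsilon$, and suppose that the budget suffices to collect a $1-\epsilon$ fraction of all available influence. Unless NP = RP, the expression is the best fraction that randomized polynomial time can guarantee, up to a factor that tends to 1 as $\epsilon\to0$ and $D\to\infty$.

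**Categories and Subject Descriptors:** F.2 [Theory of Computation]: Analysis of Algorithms and Problem Complexity

**General Terms:** Algorithms, Economics, Theory

**Keywords:** Budget allocation, influence models, returns to scale, random walks

## 1. INTRODUCTION

An advertiser has found an optimal way to divide a budget among media channels, and then learns that the budget has been reduced by one percent. Under diminishing returns, she loses about one percent of her influence at most. Without them, the position is less clear. A customer who needs a thousand exposures, and was planned to receive exactly that many, is almost surely lost if the cut is spread at random. The advertiser can instead close some channels and spend more on others. However, the right amount of concentration depends on how many exposures a customer needs, and one plan must serve all customers.

Alon, Gamzu and Tennenholtz [2] introduced a model that allows such behavior, and studied the optimization problem for a given budget. We ask how fast the optimum itself can change with the budget. The question has a sharp answer because of a conservation law from the theory of random walks: under a suitable weighting of the customers, a reallocation can shift influence from one exposure level to another, but cannot increase the total.

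### 1.1 The influence model

The *target-side model* [2] is given by a bipartite graph on sources $S$ and targets $T$, and a probability vector $p^t$ for each target $t$. An allocation assigns a nonnegative integer $b_s$ to each source. If the neighbors $\Gamma(t)$ of $t$ receive $j$ units in total, then $t$ is influenced with probability $f_t(j)=1-\prod_{i\le j}(1-p^t_i)$. Unless stated otherwise, sources have no capacities. An instance has *depth* at most $D$ if $p_i^t=0$ for all $t$ and all $i>D$. The vectors are otherwise arbitrary.

Following [2], we split each target into *demands* $(t,d)$, for $1\le d\le D$, of weight $w_{td}=f_t(d)-f_t(d-1)$. A vector $x\in\mathbb R_+^S$ *meets* $(t,d)$ if $x(\Gamma(t))=\sum_{s\in\Gamma(t)}x_s\ge d$. The influence of $x$ is the total weight of the demands it meets. We write $W$ for the weight of all demands, and $\mathrm{OPT}(B)$ for the largest influence of an integral allocation of total at most $B$. A *target of threshold $d$ and weight $w$* has $p^t_d=w$ and zeros elsewhere.

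The *retention ratio* is
$$r(\epsilon,D)=\liminf_{B\to\infty}\ \inf\ \frac{\mathrm{OPT}((1-\epsilon)B)}{\mathrm{OPT}(B)},$$
where $B$ is an integer and the infimum is over instances of depth at most $D$ with a positive optimum. Some lower bound on $B$ is necessary, since a lone target of threshold $B$ is lost under any cut. For $0\le\epsilon<1$, we let
$$\kappa=\kappa(\epsilon,D)=\min\left\{\frac12,\ \frac{\ln(1/\epsilon)}{\ln D}\right\},\qquad\text{with }\kappa(0,D)=\frac12 .$$

### 1.2 Our results

**The retention ratio.** We prove that, as $D\to\infty$, the ratio $r(\epsilon,D)$ is $(1+o(1))\kappa$ if $\epsilon D\to\infty$, and tends to 1 if $\epsilon D\to0$. For $\epsilon=D^{-\gamma}$ there are thus three phases. The limiting ratio is $\gamma$ for $0<\gamma\le1/2$, stays at $1/2$ for $1/2\le\gamma<1$, and jumps to 1 for $\gamma>1$. The lower bound of $(1-o(1))\kappa$ already holds when $B\ge D(\ln D)^6/\kappa^3$, and it holds for every demand separately.

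For comparison, we show that the ratio is $1-\epsilon$ in the source-side model of [2] with capacities at most $D$, and $(1-\epsilon)^D$ in the target-side model with capacities. The largest asymptotic gain from doubling a budget is therefore $2$ in the source-side model, about $\log_2D$ in the target-side model without capacities, and $2^D$ with them.

**Nearly satisfiable instances.** Fix $D$ and a rational $\epsilon$, and suppose that $\mathrm{OPT}(B)\ge(1-\epsilon)W$. We give a randomized polynomial-time algorithm with expected influence $(1-o(1))\kappa W$, and prove that exceeding $(1+o(1))\kappa W$ is NP-hard. The error terms vanish as $\epsilon\to0$ and $D\to\infty$. In particular, on instances where every demand can be met, the approximation threshold tends to $1/2$ as $D$ grows.

### 1.3 Related work

For the model without capacities, Alon, Gamzu and Tennenholtz [2] gave an $\Omega(1/\log B)$-approximation. They also noted the hardness bound of $1-1/e$ that follows from Feige's theorem [5]. We know of no better earlier bounds for nearly satisfiable instances. Their analysis replaces randomly chosen units of budget by blocks of a common size. That argument adapts to give $r(\epsilon,D)=\Omega(1/\log D)$ for fixed $\epsilon$, but it does not improve as the cut shrinks, and it gives no upper bound. We have not found the retention question in the literature. Soma et al. [11] extended the source-side model to submodular functions on the integer lattice, and Barman, Fawzi and Fermé [4] found tight ratios for coverage with concave responses. The study of nearly satisfiable instances goes back to Zwick [14].

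Maximizing the probability that a random set of sources holds enough budget, for one fixed threshold, is the storage allocation problem [8]. It is connected to conjectures of Erdős and Samuels [1]. Our problem involves all thresholds at once, which brings in the identity of Sparre Andersen [12]. Lemmas 1 and 4 are classical consequences of that identity. The existence of the distribution in Lemma 2 is due to Letac [9], who studied it as the offspring law of a branching process. Our reduction uses partition gadgets in the style of [5, 4], and pads the questions of a two-prover game as Feige and Kilian do [6].

## 2. REALLOCATING A REDUCED BUDGET

In this section, we prove the lower bound. The plan is to replace each unit of budget by an independent random number of units, with mean below $1-\epsilon$.

**Definition 1.** For a random variable $X$ with values in $\{0,1,2,\dots\}$, let $P_d(X)=\Pr[X_1+\dots+X_d\ge d]$, where the $X_i$ are independent copies of $X$.

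We need $P_d$ to be large for all $d\le D$. We start from a variable of mean 1 whose $P_d$ does not depend on $d$ at all. We then remove a part of its tail that has little probability but carries enough of the mean.

### 2.1 The algorithm

Throughout this section, $D$ exceeds a sufficiently large absolute constant, and $L=\ln D$. If $\epsilon<D^{-1/2}$, we increase $\epsilon$ to $D^{-1/2}$. This makes the cut deeper and leaves $\kappa$ unchanged. Hence we may assume that $\ln(1/\epsilon)=\kappa L$. Set
$$\rho=\frac{\kappa L}{L+5\ln L},\qquad \alpha=\frac1{1-\rho},\qquad \beta=\alpha-1=\rho\alpha,\qquad \xi_0=(DL)^{-1/\alpha}.$$
Then $\kappa/2\le\rho<1/2$ and $\xi_0\le 1/2$. Moreover,
$$\beta\le2\rho,\qquad 1-\beta\ge1-2\rho\ge\frac1L,\qquad \xi_0^{\beta}=(DL)^{-\rho}=\epsilon L^{4\rho}.\tag{1}$$
For $\xi>0$, let
$$h(\xi)=\frac{\sin\pi\beta}{\pi}\cdot\frac{\xi^\alpha}{|1+\xi^\alpha e^{i\pi\beta}|^2}.$$
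Define $Y$ by $\Pr[Y=k]=\int_{\xi_0}^\infty h(\xi)(1+\xi)^{-k}\,d\xi$ for $k\ge1$, with the remaining mass at 0. Lemma 3 shows that $Y$ is well defined, and that it is the value at time 1 of a compound Poisson process $Z$ with positive integer jumps.

---
**Algorithm 1** Reallocate

**Input:** A vector $x\in\mathbb R_+^S$ of total $B$, and parameters $\epsilon$, $D$
**Output:** An integral allocation of total at most $(1-\epsilon)B$

1. For each source $s$, independently draw $b_s$ distributed as $Z(x_s)$.
2. If $\sum_s b_s\le(1-\epsilon)B$, return $b$. Otherwise, return the zero allocation.
---

### 2.2 Analysis

**Lemma 1.** *Let $X$ have generating function $\phi$. For $0<z<1$, the equation $s=z\phi(s)$ has a unique root $g(z)$ in $[0,1)$. This root is nondecreasing in $z$, and*
$$\sum_{d\ge1}\frac{z^d}{d}P_d(X)=\ln\frac{1-g(z)}{1-z}.$$

PROOF. Let $\tau$ be the first $n$ with $X_1+\dots+X_n<n$, and let $g(z)=\mathbb E[z^\tau]$, where $z^\infty=0$. This function is nondecreasing and smaller than 1. The walk $\sum_{i\le n}(X_i-1)$ descends by at most one in each step. Given $X_1=k$, it needs $k$ independent descents to reach $-1$, so $g=z\phi(g)$. The root is unique because $z\phi(s)-s$ is convex and is negative at $s=1$.

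Sparre Andersen's identity for the first ladder epoch ([12]; see [7, Vol. II, XII.7]) states that
$$\ln\frac1{1-\mathbb E[z^\tau]}=\sum_{d\ge1}\frac{z^d}{d}\Pr[X_1+\dots+X_d<d].$$
Subtract this from $\sum_d z^d/d=\ln\frac1{1-z}$. □

The next lemma gives Letac's distribution [9]. We include a proof because we need the integral formula.

**Lemma 2.** *The numbers $\int_0^\infty h(\xi)(1+\xi)^{-k}d\xi$, for $k\ge0$, form the distribution of a variable $X^*$ with $\mathbb EX^*=1$ and $P_d(X^*)=\rho$ for every $d\ge1$.*

PROOF. Consider
$$\phi(s)=\frac{s}{1-(1-s)^\alpha}$$
on $\mathbb C\setminus[1,\infty)$, with the principal branch. Since $|\alpha\arg(1-s)|<2\pi$, the denominator vanishes only at $s=0$, where the singularity is removable. The function extends continuously to each side of the cut, and is $O(|s|^{-\beta})$ at infinity. On the upper side of the cut, at $s=1+\xi$, the denominator is $1+\xi^\alpha e^{-i\pi\beta}$. Thus $\operatorname{Im}\phi(s)=\pi(1+\xi)h(\xi)$ there.

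Deforming Cauchy's integral onto the two sides of the cut, we find that the $k$th Taylor coefficient of $\phi$ is
$$\frac1\pi\int_1^\infty\frac{\operatorname{Im}\phi(s+i0)}{s^{k+1}}\,ds=\int_0^\infty h(\xi)(1+\xi)^{-k}\,d\xi>0 .$$
Both $\phi(s)$ and $\phi'(s)$ tend to 1 as $s\uparrow1$. Hence $\phi$ generates a probability distribution of mean 1.

The root of $s=z\phi(s)$ satisfies $1-g(z)=(1-z)^{1/\alpha}=(1-z)^{1-\rho}$. By Lemma 1, $\sum_d z^dP_d(X^*)/d=\rho\ln\frac1{1-z}$, and we compare coefficients. □

**Lemma 3.** *The variable $Y$ is well defined and compound Poisson. It satisfies:*

1. $P_d(Y)\ge\rho(1-4/L)$ *for all* $d\le D$;
2. $\mathbb EY\le1-\epsilon-\epsilon\rho$;
3. $\mathbb EY^2\le20\,\epsilon^2DL^5$.

PROOF. We have $\Pr[Y=k]\le\Pr[X^*=k]$ for $k\ge1$. So $Y$ is well defined, and $\Pr[Y=0]\ge\int_{\xi_0}^\infty h$. By Cauchy–Schwarz, the sequence $\Pr[Y=k]$, $k\ge0$, is log-convex. A positive log-convex distribution on the nonnegative integers is infinitely divisible [13], and is therefore compound Poisson with positive integer jumps [7, Vol. I, XII.2].

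For the estimates, we use the following facts:

- $\beta(1-\beta)\le\frac{\sin\pi\beta}{\pi}\le\min\{\beta,1-\beta\}$.
- $\frac12\le|1+\xi^\alpha e^{i\pi\beta}|\le1+\xi$ when $\xi\le\frac12$.
- The sums over $k\ge1$ of $(1+\xi)^{-k}$, $k(1+\xi)^{-k}$ and $k^2(1+\xi)^{-k}$ are $\frac1\xi$, $\frac{1+\xi}{\xi^2}$ and $\frac{(1+\xi)(2+\xi)}{\xi^3}$, respectively.

The total variation distance between $Y$ and $X^*$ is
$$\int_0^{\xi_0}\frac{h(\xi)}{\xi}\,d\xi\le\frac{4\beta\xi_0^\alpha}{\alpha}=\frac{4\rho}{DL}.$$
Coupling $d\le D$ copies and applying Lemma 2 proves the first claim.

The removed part of the mean is
$$1-\mathbb EY=\int_0^{\xi_0}h(\xi)\frac{1+\xi}{\xi^2}\,d\xi\ \ge\ \beta(1-\beta)\int_0^{\xi_0}\xi^{\beta-1}(1-\xi)\,d\xi\ \ge\ (1-\beta)(1-\beta\xi_0)\,\xi_0^\beta .$$
The function $\ln(1-\beta)$ is concave and $\beta\le1-1/L$, so
$$\ln(1-\beta)\ge-\frac{\beta\ln L}{1-1/L}\ge-\frac{2\rho\ln L}{1-1/L}.$$
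Also, $\ln(1-\beta\xi_0)\ge\ln(1-\rho)\ge-2\rho$. For large $L$, these give $(1-\beta)(1-\beta\xi_0)\ge L^{-3\rho}$. By (1), $1-\mathbb EY\ge\epsilon L^\rho\ge\epsilon(1+\rho)$, which is the second claim.

In the integral for $\mathbb EY^2$, the range $\xi\ge1/2$ contributes at most $5\,\mathbb EX^*=5$, because $(2+\xi)/\xi\le5$ there. The range $\xi_0\le\xi\le1/2$ contributes at most
$$15(1-\beta)\int_{\xi_0}^\infty\xi^{\beta-2}d\xi=15\,\xi_0^{\beta-1}.$$
Consequently, $\mathbb EY^2\le20\,\xi_0^{\beta-1}=20\,\xi_0^{2\beta}/\xi_0^{\alpha}=20\,\epsilon^2L^{8\rho}DL\le20\,\epsilon^2DL^5$. □

These estimates yield the lower bound.

**Theorem 1.** *Let $D$ exceed a sufficiently large absolute constant, let $0\le\epsilon<1$, and let $x\in\mathbb R_+^S$ have total $B\ge D(\ln D)^6/\kappa^3$. Algorithm 1 returns an integral allocation of total at most $(1-\epsilon)B$. Every demand $(t,d)$ with $d\le D$ that is met by $x$ is met by this allocation with probability at least*
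$$\left(1-O\!\left(\frac{\ln\ln D}{\ln D}\right)\right)\kappa ,$$
*where the implied constant is absolute.*

PROOF. After step 1, the neighbors of $t$ hold a total distributed as $Z(x(\Gamma(t)))$. If $x$ meets $(t,d)$, this dominates $Z(d)$, which is a sum of $d$ independent copies of $Y$. So the demand is met with probability at least $\rho(1-4/L)$.

The overall total is distributed as $Z(B)$. Its mean is at most $(1-\epsilon)B-\epsilon\rho B$, and its variance is at most $20\epsilon^2DL^5B$. By Chebyshev's inequality, step 2 discards the allocation with probability at most
$$\frac{20DL^5}{\rho^2B}\le\frac{20\kappa^3}{\rho^2L}\le\frac{160\rho}{L}.$$
The demand is therefore met by the output with probability at least $\rho(1-164/L)$. □

## 3. THE LIMITS OF REALLOCATION

In this section, we show that no method retains asymptotically more than Algorithm 1 when $\epsilon D\to\infty$. This applies even to methods that know the instance and have unlimited running time.

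### 3.1 Upper bounds

The two terms of $\kappa$ come from two different weightings of the thresholds. The first is harmonic. Write $H_D=\sum_{d\le D}1/d$.

**Lemma 4.** *If $0<\epsilon<1$ and $\mathbb EX\le1-\epsilon$, then $\sum_{d\ge1}P_d(X)/d\le\ln(1/\epsilon)$.*

PROOF. Let $u=1-g(z)$. Since $\phi(1-u)\ge1-(1-\epsilon)u$, we have
$$u=1-z\phi(1-u)\le1-z+(1-\epsilon)u.$$
Thus $u/(1-z)\le1/\epsilon$. Apply Lemma 1 and let $z\uparrow1$. □

The second weighting is roughly harmonic on the thresholds above $1/p$, for a parameter $p$, and light on those below.

**Lemma 5.** *For $1/D<p\le1$ there is a probability vector $(\omega_1,\dots,\omega_D)$, rational when $p$ is rational, such that every $X$ with $\mathbb EX\le1$ and $\Pr[X=0]\ge p$ satisfies*
$$\sum_{d\le D}\omega_dP_d(X)\le\frac12+\frac{2}{\ln(2pD)}.$$

PROOF. Let $z_1=D/(D+1)$ and $z_2=1/(1+p)$, so that $z_1>z_2$. Put $a_d=(z_1^d-z_2^d)/d$, and let $\omega_d$ be proportional to $a_d$ for $d\le D$. Then
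$$\sum_{d\ge1}a_d=\ln\frac{p(D+1)}{1+p}\le\ln(2pD),\qquad \sum_{d>D}a_d\le\frac1D\sum_{d\ge1}z_1^d=1 .$$
Write $u_i=1-g(z_i)$, so that $0<u_1\le u_2\le1$. Lemma 1 gives
$$\sum_{d\ge1}a_d\,(1-P_d(X))=\ln(u_2/u_1).$$

Define $\psi(u)=\phi(1-u)-(1-u)$. The equation for $g$ says that $\psi(u_1)=(1-u_1)/D$ and $\psi(u_2)=p(1-u_2)$. Summing geometric series shows that
$$\frac{\psi(u)}{u^2}=\frac{1-\mathbb EX}{u}+\mathbb E\sum_{0\le i<j<X}(1-u)^i ,$$
which is nonincreasing on $(0,1]$. Its value at $u=1$ is $\Pr[X=0]\ge p$. Hence $pu_2^2\le\psi(u_2)=p(1-u_2)$. This forces $u_2\le2/3$, and so $\psi(u_2)\ge p/3$. Using monotonicity again,
$$\left(\frac{u_2}{u_1}\right)^2\ge\frac{\psi(u_2)}{\psi(u_1)}\ge\frac{pD}{3}.$$
It follows that
$$\sum_{d\le D}a_d(1-P_d(X))\ge\tfrac12\ln(pD/3)-1\ge\tfrac12\ln(2pD)-2 .$$
If the last expression is negative, the claim is trivial. Otherwise, divide by $\sum_{d\le D}a_d\le\ln(2pD)$. □

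**Theorem 2.** *For $1/D<\epsilon<1$ and every integer $B\ge D$, there is an instance of depth at most $D$ with $\mathrm{OPT}(B)=1$ and*
$$\mathrm{OPT}((1-\epsilon)B)\le\min\left\{\frac{\ln(1/\epsilon)}{H_D},\ \frac12+\frac2{\ln(2\epsilon D)}\right\}+\frac{D^2}{B}.$$

PROOF. Let $\omega$ be a probability vector on $\{1,\dots,D\}$. Take $B$ sources. For each $d\le D$ and each set of $d$ sources, create a target adjacent to that set, of threshold $d$ and weight $\omega_d/\binom Bd$. One unit on every source meets all demands, so $\mathrm{OPT}(B)=1$.

Consider an allocation $b$ of total at most $(1-\epsilon)B$, and let $X=b_s$ for a uniformly random source $s$. Then $\mathbb EX\le1-\epsilon$. Since $X$ is integral, also $\Pr[X=0]\ge\epsilon$. Sampling $d$ sources with and without replacement differ by at most $D^2/B$ in total variation. So the influence of $b$ is at most $\sum_d\omega_dP_d(X)+D^2/B$.

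The choice $\omega_d=1/(dH_D)$ gives the first bound, by Lemma 4. The vector of Lemma 5, with $p=\epsilon$, gives the second. We use whichever bound is smaller. □

We can now determine the retention ratio.

**Theorem 3.** *Let $D\to\infty$ and $\epsilon=\epsilon(D)\in(0,1)$. If $\epsilon D\to\infty$, then $r(\epsilon,D)=(1+o(1))\,\kappa(\epsilon,D)$. If $\epsilon D\to0$, then $r(\epsilon,D)\to1$.*

PROOF. For the first statement, apply Theorem 1 to an optimal allocation, placing any unused units arbitrarily, and use linearity of expectation. Theorem 2 gives the matching bound, since $H_D\ge\ln D$.

For the second, keep a uniformly random set of $\lfloor(1-\epsilon)B\rfloor$ of the $B$ units. A met demand relies on at most $D$ units. As $B\to\infty$, it survives with probability at least $(1-\epsilon)^D-o(1)$. Hence $r(\epsilon,D)\ge(1-\epsilon)^D\ge1-\epsilon D$. □

### 3.2 Discussion and extensions

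**Capacities.** Deleting units never violates a capacity, so the last argument gives a ratio of at least $(1-\epsilon)^D$ in the target-side model with capacities. This is exact. In the instance of Theorem 2, take $\omega_D=1$ and give every source capacity 1. A feasible allocation then collects at most $\binom{\lfloor(1-\epsilon)B\rfloor}{D}/\binom BD\le(1-\epsilon)^D$.

**The source-side model.** In this model of [2], each source makes independent attempts to influence its neighbors, one for each unit it receives. Suppose that the capacities are at most $D$, and fix an optimal allocation. The influence of its restriction to a set of sources is a monotone submodular function of that set. Order the funded sources greedily by marginal influence per unit. These ratios are nonincreasing, so the longest prefix that fits the reduced budget retains at least a $1-\epsilon-D/B$ fraction of the influence. A perfect matching with unit capacities and equal probabilities shows that the limit $1-\epsilon$ is exact.

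**Discrete versus divisible budgets.** With $\epsilon=0$, Theorem 1 says that, for large $B$ and $D$, integral allocations achieve a $1/2-o(1)$ fraction of what real allocations achieve. This is tight as well. Let $D>4$, take $2B$ sources, and take $\omega$ from Lemma 5 with $p=1/4$. For each $d$, divide the weight $\omega_d$ equally among targets of threshold $d$, one for every set of $2d$ sources. Half a unit on each source meets every demand. For an integral allocation of total at most $B$, let $X$ be the budget of two independent random sources together. Then $\mathbb EX\le1$ and $\Pr[X=0]\ge1/4$. So the influence is at most $\frac12+\frac2{\ln(D/2)}+\frac{D^2}B$.

## 4. NEARLY SATISFIABLE INSTANCES

In this section, $D$ and $\epsilon$ are constants, and we consider instances of depth at most $D$ with $\mathrm{OPT}(B)\ge(1-\epsilon)W$. Linear programming turns such an instance into one with a small budget cut. A reduction from Label Cover shows that essentially nothing better can be done.

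### 4.1 The algorithm

**Theorem 4.** *Fix $0\le\epsilon\le1/16$ and a sufficiently large $D$, and let $\lambda=\min\{\ln(1/\epsilon),\frac12\ln D\}$. There is a randomized polynomial-time algorithm that, given an instance of depth at most $D$ with $\mathrm{OPT}(B)\ge(1-\epsilon)W$, returns an allocation of total at most $B$ with expected influence at least*
$$\left(1-O\!\left(\frac{\ln\lambda}{\lambda}\right)\right)\kappa W,$$
*where the implied constant is absolute.*

PROOF. As before, we may increase $\epsilon$ to $e^{-\lambda}$. Maximize $\sum w_{td}y_{td}$ subject to
$$0\le y_{td}\le1,\qquad d\,y_{td}\le x(\Gamma(t)),\qquad \sum_sx_s=B,\qquad x\ge0 .$$
The optimum is at least $(1-\epsilon)W$. Let $\epsilon'=\lambda\epsilon<1$. By Markov's inequality, the demands with $y_{td}<1-\epsilon'$ weigh at most $W/\lambda$. The vector $x/(1-\epsilon')$ meets all the other demands.

Apply Algorithm 1 to this vector with cut $\epsilon'$. The output has total at most $B$. Since $\kappa(\epsilon',D)=(1-\frac{\ln\lambda}\lambda)\kappa$ and $e\le\lambda\le\ln D$, Theorem 1 gives the claimed bound. If $B$ is too small for that theorem, then it is bounded by a constant, and we use exhaustive search.

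It remains to discuss the running time. We may assume that $B\le D|T|$, since otherwise each nonisolated target can be served separately. Capping the jumps of $Z$ at $D$ loses no demand and only lowers the total. The process is then described by $D$ constant rates, which we round down to nearby rationals at an arbitrarily small loss. The resulting Poisson variables can be sampled to negligible error in polynomial time. □

### 4.2 Hardness results

A Label Cover instance is a biregular bipartite graph on $U$ and $V$, with label sets $\Sigma$ for $U$ and $\Lambda$ for $V$, and a map $\pi_{vu}:\Lambda\to\Sigma$ on each edge. A labeling satisfies an edge if this map sends the label of $v$ to the label of $u$. The value of the instance is the largest fraction of edges that a labeling satisfies. For every $\gamma>0$, it is NP-hard to distinguish value 1 from value at most $\gamma$, with label sets of constant size [3, 10].

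A solution could gain by moving its budget into a part of the graph. The following padding prevents this. For $\ell:V\to\mathbb R$, let $\bar\ell(u)$ be the average of $\ell$ over the neighbors of $u$.

**Lemma 6.** *For all constants $\gamma>0$ and $m,n\ge2$, the above problem remains NP-hard on instances in which every $u\in U$ has at least $n$ neighbors, and every $\ell:V\to[0,M]$ satisfies $\operatorname{Var}_u\bar\ell(u)\le M^2/m$.*

PROOF. By taking disjoint copies, assume that $|V|\ge n$. Replace $V$ by $V^m$, with labels in $\Lambda^m$, and replace $U$ by $[m]\times U$. Join $(j,u)$ to $(v_1,\dots,v_m)$ when $u$ is adjacent to $v_j$, and project the $j$th coordinate of the label. The new graph is biregular and has the required degrees.

Value 1 is preserved. The value cannot increase, because fixing $j$ and all coordinates other than $v_j$ turns a new labeling into an old one.

Given $\ell$ on $V^m$, let $\ell_j=\mathbb E[\ell\mid v_j]$. The functions $\ell_j-\mathbb E\ell$ are projections of $\ell-\mathbb E\ell$ onto orthogonal subspaces, so $\sum_j\operatorname{Var}\ell_j\le M^2$. By Jensen's inequality and biregularity, $\mathbb E_u(\bar\ell(j,u)-\mathbb E\ell)^2\le\operatorname{Var}\ell_j$. Average over $j$. □

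**Theorem 5.** *Fix $D\ge6$, a rational $\epsilon\in[0,1)$ and $\delta>0$, and let*
$$\bar\kappa=\min\left\{\frac{\ln(1/\epsilon)}{H_D},\ \frac12+\frac2{\ln(2D/5)}\right\}.$$
*There is a polynomial-time reduction from SAT to instances of depth at most $D$ such that $\mathrm{OPT}(B)\ge(1-\epsilon)W$ for satisfiable formulas, and $\mathrm{OPT}(B)\le(\bar\kappa+\delta)W$ for unsatisfiable ones.*

PROOF. By Lemma 4, or by Lemma 5 with $p=1/5$, there is a rational probability vector $\omega$ such that
$$\sum_{d\le D}\omega_dP_d(X)\le\bar\kappa\quad\text{whenever }\mathbb EX\le1-\epsilon\text{ and }\Pr[X=0]\ge\tfrac15.\tag{2}$$

*Construction.* Start from an instance given by Lemma 6. Create a source $(v,a)$ for each $v\in V$ and $a\in\Lambda$, and set $B=|V|$. Consider the following experiment.

1. Draw $d$ from $\omega$ and a uniform $u\in U$. For each *position* $(i,c)\in[d]\times\{0,1\}$, draw an independent uniform neighbor $v_{ic}$ of $u$.
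2. Independently for each $\sigma\in\Sigma$, draw a set $A_\sigma$ of positions. With probability $\epsilon$ it is empty. Otherwise it is $\{(1,c_1),\dots,(d,c_d)\}$, for independent uniform bits $c_i$.

Each outcome in which the $2d$ vertices are distinct gives a target of threshold $d$, whose weight is the probability of the outcome. The target is adjacent to $(v_{ic},a)$ exactly when $(i,c)\in A_\sigma$ for $\sigma=\pi_{v_{ic}u}(a)$. There are polynomially many targets, and $1-2D^2/n\le W\le1$.

*Completeness.* Given a labeling that satisfies all edges, put one unit on $(v,a)$ whenever $a$ is the label of $v$. If $u$ has label $\sigma$, the target sees $|A_\sigma|$ units. This number is $d$ with probability $1-\epsilon$, independently of step 1. So the influence is $(1-\epsilon)W$.

*Soundness.* Suppose that the value is at most $\gamma$, and let $b$ have total at most $B$. Put $\ell(v)=\sum_ab_{(v,a)}$, so that $\mathbb E\ell\le1$. Remove all budget from the vertices with $\ell(v)>M$, for a constant $M$. These form at most a $1/M$ fraction of $V$, and each $v_{ic}$ is uniform. Hence the influence drops by at most $2D/M$. From now on $\ell\le M$, and each vertex has a list of at most $M$ funded labels.

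Say that two positions *collide* if the lists of their vertices contain labels with the same projection to $u$. Label each $v$ by a random element of its list. Label each $u$ by projecting a random element from the list of a random neighbor. Use arbitrary labels when a list is empty. The expected fraction of satisfied edges is at least $M^{-2}$ times the probability that two given positions collide. Therefore, some pair of positions collides with probability at most $2D^2M^2\gamma$.

Let $z_{ic\sigma}$ be the budget on the labels of $v_{ic}$ that project to $\sigma$. The target sees
$$\sum_{i,c,\sigma}z_{ic\sigma}\cdot\mathbf 1[(i,c)\in A_\sigma]$$
units. Without collisions, the nonzero terms involve distinct values of $\sigma$. Their indicators are then independent, each with mean $(1-\epsilon)/2$. At a cost of $2D^2M^2\gamma$, we may thus bound the influence by the probability of reaching $d$ in a modified experiment, where all the indicators are independent with this mean.

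In the modified experiment, conditioned on $u$, the contributions of $i=1,\dots,d$ are independent copies of one variable $X_u$, whose law does not depend on $d$. It satisfies
$$\mathbb EX_u=(1-\epsilon)\,\bar\ell(u),\qquad \Pr[X_u=0]\ge\mathbb E\big[2^{-\ell(v_{10})-\ell(v_{11})}\,\big|\,u\big]\ge4^{-\bar\ell(u)}.$$
Fix $0<\zeta\le1/10$. By Lemma 6 and Chebyshev's inequality, $\bar\ell(u)\le1+\zeta$ except with probability $M^2/(m\zeta^2)$. When this inequality holds, $\Pr[X_u=0]\ge1/5$. Replacing $X_u$ by 0 with probability $\zeta$ then brings its mean to at most $1-\epsilon$, and changes each $P_d$ by at most $D\zeta$. By (2), the influence of the original allocation is at most
$$\bar\kappa+\frac{2D}M+D\zeta+2D^2M^2\gamma+\frac{M^2}{m\zeta^2}.$$
Choose $M$ large and $\zeta$ small, then $\gamma$ small and $m,n$ large. The bound is then at most $(\bar\kappa+\delta)W$. □

Since $\bar\kappa\le(1+O(1/\ln D))\,\kappa$, Theorems 4 and 5 match as $\epsilon\to0$ and $D\to\infty$. A randomized algorithm whose expected influence exceeded $\bar\kappa W$ by a constant fraction of $W$, on all instances with $\mathrm{OPT}(B)\ge(1-\epsilon)W$, would place SAT in RP.

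## 5. CONCLUDING REMARKS

For large budgets and large depth, we determined the fraction of influence that survives a cut in the target-side model without capacities, outside the window $\epsilon=\Theta(1/D)$. The same quantity is the asymptotic approximation threshold for nearly satisfiable instances.

Three questions remain. We do not know how the retention ratio passes from $1/2$ to 1 inside that window. We do not know whether the polylogarithmic factor in the budget requirement of Theorem 1 can be removed. Finally, for a fixed $\epsilon>0$, Theorems 4 and 5 leave a constant-factor gap as $D\to\infty$, although Theorem 3 is sharp there.
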